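\documentclass[a4paper, 10pt, conference]{ieeeconf}

\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\hcap}{h_{\mathrm{cap}}}
\newcommand{\hcon}{h_{\mathrm{con}}}
\newcommand{\hfree}{h_{\mathrm{free}}}
\newcommand{\ug}{\underline{g}}
\newcommand{\us}{\underline{s}}
\newcommand{\ut}{\underline{t}}
\newcommand{\uw}{\underline{w}}
\newcommand{\osc}{\operatorname{osc}}

\title{\LARGE \bf
Exact Headway and Convergence of the Train Dynamics\\ on a Metro Loop under Dwell Time Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a metro loop without junction, with block safety constraints, where the dwell time at each node is controlled by a time-invariant function of the close-in time.
For truncated affine laws with gains in $[0,1]$, Farhi, Nguyen Van Phu, Haj-Salem and Lebacque proved that the average headway has a limit, and left its value open.
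We compute this limit for all laws such that the dwell time is nonincreasing, and the sum of the dwell and close-in times is nondecreasing and unbounded.
For the truncated affine laws the formula is in closed form.
Among continuous nonnegative laws, these two monotonicity conditions on positive close-in times are also necessary for the limit to be independent of the initial state on every line.
Within this class, we then give a necessary and sufficient condition for the individual headways to converge from every initial state.
When it fails, the asymptotic period is the number of trains or the number of empty segments.
Finally, for nondegenerate stationary regimes with active feedback in free flow, or with a single bottleneck, we bound the time needed to absorb a perturbation of any size.
For small perturbations in free flow, the bound has the optimal order when the fleet is large and the gains stay away from~$1$.
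\end{abstract}

\textbf{Keywords.} Metro traffic, dwell time control, headway regularity, nonexpansive maps, fundamental diagram.

\section{INTRODUCTION}

On a busy metro line, a late train finds more passengers at the next platform and loses still more time there~\cite{BCB91}.
Dwell time feedback opposes this effect by holding a train longer when it follows its leader closely.
An operator who adopts such a law needs to know which frequency it will deliver, whether the trains will become evenly spaced, and how long this will take after an incident.

We address these questions in the model of Farhi et al. (2016)~\cite{FNHL16}; see also~\cite{Far19}.
Without feedback the model is max-plus linear, and its average headway $\tilde h$ is explicit.
With feedback, the dwell time is a truncated affine function of the close-in time, with gains $\delta_j\in[0,1]$.
The main result of~\cite{FNHL16} (Theorems 5.1 and 5.3 there) is that a stationary regime exists and that the average headway has a limit $h$ independent of the initial state, with $h\geq\tilde h$ for the tuning proposed there.
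The value of $h$ is obtained by simulation.
Formulas for it, and for the dwell and close-in times, are listed as open problems.
A limit of averages also leaves open whether the trains stay bunched.

Schanzenb\"acher et al. obtained formulas for max-plus linear variants, with a junction~\cite{Sch17} and with demand-dependent dwell and run times~\cite{Sch18a}.
For a variant with affine feedback~\cite{Sch18b}, they argued informally that one positive gain makes the headways converge, and deferred the proof.
Farhi (2026)~\cite{Far26} derived the limit flow of a related ring road model with uniform damping.
There the damping acts as an extra delay on every arc, and convergence to the uniform state is proved for unit delays.

In bus operations, Daganzo (2009)~\cite{Dag09} analyzed linear forward-headway holding through repeated convolutions.
Bartholdi and Eisenstein (2012)~\cite{BE12} proved convergence to an explicit common headway for a linear backward-headway rule on a loop.
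Zhen et al. (2026)~\cite{Zhen26} gave exact stability conditions for general linear holding rules on homogeneous loops.
These analyses have no blocking, and so no capacity or congestion phase.
On the mathematical side, Akian and Gaubert (2003)~\cite{AG03} describe the periods of convex monotone homogeneous maps through a critical graph.
This applies to the law of~\cite{FNHL16} once that graph has been identified, but not to nonconvex laws.

We consider a loop with arbitrary running and safety times, and we allow a different time-invariant law at each node.
The law is \textit{admissible} if the dwell time is nonincreasing in the close-in time, and their sum is nondecreasing and unbounded.
Convexity is not required.
We prove the following.
\begin{itemize}
\item For admissible laws, $h$ is the solution of an explicit scalar problem (Theorem~\ref{th-h}). For the law of~\cite{FNHL16} it has a closed form (Theorem~\ref{th-affine}).
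\item A continuous nonnegative law that violates either monotonicity condition at positive close-in times has two different average headways on some line (Theorem~\ref{th-converse}).
\item For admissible laws, all the headways converge to $h$ except in two explicit situations, where we find the exact period (Theorem~\ref{th-conv}). Under a uniqueness assumption we also get the mean dwell and close-in times at each node (Theorem~\ref{th-dwell}).
\item For two families of nondegenerate regimes we bound the recovery time, with a lower bound in free flow (Theorem~\ref{th-rate}).
\end{itemize}
It follows that the tuning of~\cite{FNHL16} always equalizes the headways.
The assertion of~\cite{Sch18b} holds outside the congestion phase and can fail inside it.

Section~\ref{sec-review} recalls two facts on nonexpansive maps.
Section~\ref{sec-model} sets up the model and computes the headway.
Section~\ref{sec-inst} treats the laws that are not admissible.
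Section~\ref{sec-conv} deals with convergence and its speed, and Section~\ref{sec-appl} returns to the laws of~\cite{FNHL16} and~\cite{Sch18b}.

\section{A short review on nonexpansive maps}
\label{sec-review}

A map $\mathbf f:\mathbb R^n\to\mathbb R^n$ is \textit{monotone} if it preserves the componentwise order.
It is \textit{additively homogeneous} if $\mathbf f(x+c\mathbf 1)=\mathbf f(x)+c\mathbf 1$ for all $c\in\mathbb R$.
We write $\osc(x)=\max_jx_j-\min_jx_j$ and $c^+=\max\{c,0\}$.
We use only the two following results.

\begin{theorem}\cite{CT80}\label{th-ct}
If $\mathbf f$ is monotone and additively homogeneous, then every component of $\mathbf f(x)-\mathbf f(y)$ lies between the smallest and the largest component of $x-y$.
In particular, $\mathbf f$ is nonexpansive for $\|\cdot\|_\infty$ and for $\osc$.
\end{theorem}

\begin{theorem}\cite{Nus90,Sine90}, \cite[Chapter 4]{LN12}\label{th-per}
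If $\mathbf f:\mathbb R^n\to\mathbb R^n$ is nonexpansive for $\|\cdot\|_\infty$ and has a fixed point, then for every $x$ there is a periodic point $\hat x$ of $\mathbf f$ such that $\mathbf f^k(x)-\mathbf f^k(\hat x)\to0$.
\end{theorem}

\section{Traffic model and asymptotic headway}
\label{sec-model}

\subsection{The model}

The loop has $n$ nodes, indexed modulo $n$, and carries $m$ trains, with $0<m<n$.
Segment $j$ leads from node $j-1$ to node $j$.
We keep the notations of~\cite{FNHL16}.

\smallskip
\noindent
\begin{tabular}{ll}
$b_j$ & $\in\{0,1\}$: initial occupancy of segment $j$,\\
      & with $\sum_jb_j=m$ and $\bar b_j=1-b_j$.\\
$r_j,\ \us_j$ & $\geq0$: running time and minimum safety time.\\
$\ug_j$ & $=r_j+\us_j$: minimum close-in time.\\
$R,\ S$ & the sums $\sum_jr_j$ and $\sum_j\us_j$.\\
$d^k_j$ & time of the $k$th departure from node $j$.\\
$a^k_j$ & $=d^{k-b_j}_{j-1}+r_j$: the corresponding arrival.\\
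$g^k_j$ & $=a^k_j-d^{k-1}_j$: close-in time.\\
$w^k_j$ & $=d^k_j-a^k_j$: dwell time.\\
$h^k_j$ & $=d^k_j-d^{k-1}_j=g^k_j+w^k_j$: headway.
\end{tabular}
\smallskip

Node $j$ has a \textit{law} $\phi_j:\mathbb R\to\mathbb R$, which gives the dwell time required after a given close-in time.
A \textit{trajectory} starts from any $d^0\in\mathbb R^n$ and satisfies, for $k\geq1$,
\begin{equation}\label{dyn}
d^k_j=\max\big\{a^k_j+\phi_j(g^k_j),\ d^{k-\bar b_{j+1}}_{j+1}+\us_{j+1}\big\}.
\end{equation}
We put $\psi_j(g)=g+\phi_j(g)$.
Then (\ref{dyn}) is equivalent to
\begin{equation}\label{compl}
\min\big\{h^k_j-\psi_j(g^k_j),\ g^{k+b_{j+1}}_{j+1}-\ug_{j+1}\big\}=0 .
\end{equation}

\begin{definition}
The law $\phi_j$ is \textit{admissible} if $\phi_j$ is nonincreasing, and $\psi_j$ is nondecreasing and unbounded above.
\end{definition}

Admissible laws are $1$-Lipschitz.
The model of~\cite{FNHL16} has a set $\mathcal P$ of platforms, minimum dwell times $\uw_j\geq0$, and the admissible laws
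\begin{equation}\label{affine}
\phi_j(g)=\begin{cases}\max\{\uw_j,\ \bar w_j-\delta_jg\}, & j\in\mathcal P,\\ \uw_j, & j\notin\mathcal P,\end{cases}
\end{equation}
with $0\leq\delta_j\leq1$.

For fixed $k$, segment $j$ makes $d^k_j$ depend on $d^k_{j-1}$ if $b_j=0$, and $d^k_{j-1}$ depend on $d^k_j$ if $b_j=1$.
A circular dependence would require all the $b_j$ to be equal.
Hence (\ref{dyn}) defines an additively homogeneous map $d^k=\mathbf f(d^{k-1})$.
The first term of (\ref{dyn}) has the form
$$a+\phi_j(a-d)=d+\psi_j(a-d).$$
For an admissible law it is nondecreasing in $d$ and in $a$, so that $\mathbf f$ is monotone.

We call a pair $(j,k)$ an \textit{event}.
The events $(j-1,k-b_j)$ and $(j,k)$ are successive departures of the same train, which leaves node $j$ again at $(j,k+m)$.
The events $(j,k-1)$ and $(j+1,k-\bar b_{j+1})$ belong to its leader.

\subsection{Stationary regimes}

A \textit{stationary regime} with headway $h$ is a trajectory $d^k_j=v_j+kh$.
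Its close-in times are $g_j=v_{j-1}-v_j+r_j+\bar b_jh$.
By (\ref{compl}), and for any laws, numbers $g_1,\dots,g_n$ arise in this way if and only if
\begin{align}
&\textstyle\sum_jg_j=R+(n-m)h,\label{st1}\\
&\min\{h-\psi_j(g_j),\ g_{j+1}-\ug_{j+1}\}=0,\quad\forall j.\label{st2}
\end{align}
They determine $v$ up to an additive constant.

Assume now that the laws are admissible, and let
$$\hcap=\max_j\psi_j(\ug_j),\qquad \hcon=\frac{S}{n-m}.$$
For $y\geq\hcap$, define
\begin{align*}
G_j(y)&=\max\{g\geq\ug_j:\ \psi_j(g)\leq y\},\\
W_j(y)&=y-G_j(y)=\phi_j(G_j(y)).
\end{align*}
Thus $W_j(y)$ is the shortest dwell time that node $j$ allows at headway $y$.
Since $\psi_j$ is continuous, $G_j$ is increasing and right-continuous.
Hence $W_j$ is nonincreasing and right-continuous, and the following minimum exists:
\begin{multline}\label{formula}
h=\min\Big\{y\geq\max\{\hcap,\hcon\}:\\ R+\textstyle\sum_jW_j(y)\leq my\Big\}.
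\end{multline}

\begin{theorem}\label{th-h}
For admissible laws, (\ref{dyn}) has a stationary regime $v+kh\mathbf 1$ with $h$ given by (\ref{formula}).
Every trajectory satisfies $\|d^k-v-kh\mathbf 1\|_\infty\leq\|d^0-v\|_\infty$.
In particular, $d^k_j/k\to h$ for all $j$.
\end{theorem}

\proof
For $y\geq\hcap$, the two remaining conditions in (\ref{formula}) read
\begin{equation}\label{sandwich}
\textstyle\sum_j\ug_j\ \leq\ R+(n-m)y\ \leq\ \sum_jG_j(y).
\end{equation}
We solve (\ref{st1})--(\ref{st2}) in three cases.
\begin{enumerate}
\item $h=\hcon$. Take $g_j=\ug_j$ for all $j$.

\item $h=\hcap$. Number the nodes so that $\psi_n(\ug_n)=h$.
Start from $g_j=\ug_j$, raise $g_1$ continuously to $G_1(h)$, then $g_2$ to $G_2(h)$, and so on.
By (\ref{sandwich}), equality (\ref{st1}) is reached while some $g_p$ is being raised, and we stop there.
Both entries in (\ref{st2}) are nonnegative.
The first vanishes for $j<p$, and also for $j=n$ because $\psi_n=h$ on $[\ug_n,G_n(h)]$.
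The second vanishes for $p\leq j<n$.

\item $h>\max\{\hcap,\hcon\}$.
The right inequality in (\ref{sandwich}) fails for $y$ slightly below $h$.
So the left limits $G_j^-$ of $G_j$ at $h$ satisfy $\sum_jG_j^-\leq R+(n-m)h$.
Choose $g_j\in[G_j^-,G_j(h)]$ satisfying (\ref{st1}).
By continuity $\psi_j(g_j)=h$.
As $h>\hcap$, we also have $g_j>\ug_j$ for all $j$.
\end{enumerate}
The estimate follows from Theorem~\ref{th-ct}.
\endproof

The three cases are the \textit{congestion}, \textit{capacity} and \textit{free flow} phases.
A node with $\psi_j(\ug_j)=h$ is called a \textit{bottleneck}.

Given a stationary regime, the deviations $e^k_j=d^k_j-v_j-kh$ of any trajectory satisfy
\begin{multline}\label{dev}
e^k_j=\max\big\{F_j(e^{k-b_j}_{j-1},e^{k-1}_j),\\ e^{k-\bar b_{j+1}}_{j+1}-(g_{j+1}-\ug_{j+1})\big\},
\end{multline}
where
$$F_j(x,y)=x+\phi_j(g_j+x-y)-(h-g_j).$$
The function $F_j$ is nondecreasing in both arguments, and $F_j(x,x)=x+\psi_j(g_j)-h$.
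So if $\psi_j(g_j)=h$, then $F_j(x,y)$ lies between $x$ and $y$.

\subsection{Fundamental diagram of the truncated affine law}

Let $\ut_j=r_j+\uw_j$ and $\mathcal P'=\{j\in\mathcal P:\delta_j<1\}$.
For $j\in\mathcal P'$, put
$$\kappa_j=\frac{\delta_j}{1-\delta_j},\qquad c_j=\frac{\bar w_j}{1-\delta_j}-\uw_j .$$

\begin{theorem}\label{th-affine}
For the laws (\ref{affine}), we have $h=\max\{\hfree,\hcap,\hcon\}$, with
\begin{align*}
\hfree&=\max_{J\subseteq\mathcal P'}\ \frac{\sum_j\ut_j+\sum_{j\in J}c_j}{m+\sum_{j\in J}\kappa_j},\\
\hcap&=\max\Big\{\max_j(\ut_j+\us_j),\ \max_{j\in\mathcal P}\big(\bar w_j+(1-\delta_j)\ug_j\big)\Big\}.
\end{align*}
\end{theorem}

\proof
At a platform, $\psi_j(g)=\max\{g+\uw_j,\ \bar w_j+(1-\delta_j)g\}$, which gives $\hcap$.
For $y\geq\hcap$, solving $\psi_j(g)\leq y$ gives $W_j(y)=\uw_j+(c_j-\kappa_jy)^+$ if $j\in\mathcal P'$, and $W_j(y)=\uw_j$ otherwise.
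The inequality in (\ref{formula}) thus means that
$$\textstyle\sum_j\ut_j+\sum_{j\in J}(c_j-\kappa_jy)\leq my,\quad\forall J\subseteq\mathcal P',$$
that is, $y\geq\hfree$.
\endproof

The maximum is attained at $J=\{j:c_j>\kappa_j\hfree\}$.
Sets of the form $\{j:c_j>\kappa_jy\}$ are nested, so at most $|\mathcal P|+1$ of them need to be compared.
Each platform in $J$ acts as $\kappa_j$ additional trains.
Trading an averaging term for a longer duration is a classical device in Markov renewal programming~\cite{Sch71}, and it also underlies the formula of~\cite{Far26}.

\section{Traffic instability outside the admissible class}
\label{sec-inst}

We show here that the class of laws in Theorem~\ref{th-h} cannot be enlarged if the result is to hold on all lines.

\begin{theorem}\label{th-converse}
Let $\phi:\mathbb R\to[0,\infty)$ be continuous, and $\psi(g)=g+\phi(g)$.
The following are equivalent.
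\begin{itemize}
\item[(i)] On every line with positive $r_j$ and $\us_j$, with $\phi_n=\phi$ and $\phi_j=0$ for $j<n$, the ratio $d^k_n/k$ has a limit independent of $d^0$.
\item[(ii)] On $(0,\infty)$, $\phi$ is nonincreasing and $\psi$ is nondecreasing.
\end{itemize}
\end{theorem}

\proof
Assume (ii).
By (\ref{compl}), $g^k_n\geq\ug_n>0$ for $k\geq2$.
From then on we may replace $\phi$ by the admissible law $\phi(g^+)$, and Theorem~\ref{th-h} gives (i).

For the converse we use the following lines.
Given $\xi>0$, $R>\xi$ and $m$, set
$$r_n=\us_n=\frac\xi2,\qquad r_j=\us_j=\frac{R-\xi/2}{n-1}\quad(j<n).$$
Then $S=R$ and $\ug_n=\xi$.
Take $n$ so large that $\ug_j\leq\xi$ for all $j$ and $S\leq(n-m)\xi$.
Suppose that
\begin{equation}\label{freereg}
\zeta\geq\xi\quad\text{and}\quad R=\zeta+(m-1)\psi(\zeta).
\end{equation}
Then $g_n=\zeta$ and $g_j=\psi(\zeta)$ for $j<n$ solve (\ref{st1})--(\ref{st2}), with headway $\psi(\zeta)$.

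\textit{First case: $\psi(\xi)>\psi(\eta)$ for some $0<\xi<\eta$.}
Choose $m$ with $(m-1)(\psi(\xi)-\psi(\eta))\geq\eta-\xi$, and let $R=\eta+(m-1)\psi(\eta)$.
By (\ref{freereg}) there is a stationary regime with headway $\psi(\eta)$.
Our choices also give
$$\textstyle\sum_j\ug_j\leq R+(n-m)\psi(\xi)\leq\xi+(n-1)\psi(\xi).$$
Keep $g_n=\xi$, and raise $g_1,\dots,g_{n-1}$ in turn from $\ug_j$ to $\psi(\xi)$ until (\ref{st1}) holds with $h=\psi(\xi)$.
As in case 2 of Theorem~\ref{th-h}, this is a stationary regime.
Its headway differs from $\psi(\eta)$.

\textit{Second case: $\phi(\xi)<\phi(\eta)$ for some $0<\xi<\eta$.}
Replace $\eta$ by the first point where $\phi$ attains its maximum over $[\xi,\eta]$.
Then $\phi<\phi(\eta)$ on $[\xi,\eta)$.
Take $m=2$ and $R=\eta+\psi(\xi)$.
Since $\xi+\psi(\xi)<R<\eta+\psi(\eta)$, some $\zeta\in(\xi,\eta)$ satisfies (\ref{freereg}).
This gives a stationary regime with headway $\psi(\zeta)=(R+\phi(\zeta))/2$.

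Now let $\Lambda=R+\phi(\eta)=\psi(\xi)+\psi(\eta)$, and consider the following timetable, for $i\in\mathbb Z$.
\begin{itemize}
\item Train A leaves node $n$ at time $i\Lambda$ and does not stop until it is back there. It arrives with close-in time $R-\psi(\xi)=\eta$, and dwells for $\phi(\eta)$.
\item Train B leaves node $n$ at time $i\Lambda+\psi(\xi)$, and waits for $\phi(\eta)-\phi(\xi)$ at node $n-1$. It arrives at node $n$ at time $(i+1)\Lambda+\xi$, with close-in time $\xi$, and dwells for $\phi(\xi)$.
\end{itemize}
Both laps last $\Lambda$.
At the other nodes, the close-in times are $\psi(\xi)$, $\psi(\eta)$ or $\eta+\phi(\xi)$, which are all at least $\ug_j$.
The only dwell time that exceeds its law is the wait of B at node $n-1$, and it is followed by the close-in time $\xi=\ug_n$.
So (\ref{compl}) holds at every event, and the timetable is a trajectory.
Its average headway is $(R+\phi(\eta))/2>(R+\phi(\zeta))/2$.
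\endproof

For the law (\ref{affine}) with $\bar w_j>\uw_j$, property (i) therefore holds exactly when $0\leq\delta_j\leq1$.
The second case also applies to the uncontrolled boarding law of~\cite[Section IV]{FNHL16}, which increases with the close-in time.

\section{Convergence of the headways}
\label{sec-conv}

Throughout this section the laws are admissible, and $h$ is given by (\ref{formula}).

\subsection{The convergence criterion}

Consider the two following situations.
\begin{itemize}
\item[(C)] $n-m\geq2$ and $h=\hcon>\hcap$.
\item[(F)] $m\geq2$, $h>\hcap$, $R+\sum_jW_j(h)=mh$, and every $\phi_j$ is constant in a neighborhood of $G_j(h)$.
\end{itemize}
In (C) the line is congested and has no bottleneck.
In (F) it flows freely and no law reacts to a small perturbation.
The two exclude each other, since (F) gives $R+(n-m)h=\sum_jG_j(h)>R+S$.
Set $T=n-m$ under (C), $T=m$ under (F), and $T=1$ otherwise.

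\begin{theorem}\label{th-conv}
For every trajectory $d$, there is a trajectory $\hat d$ such that
$$\hat d^{k+T}=\hat d^k+Th\mathbf 1\quad\text{and}\quad d^k-\hat d^k\to0 .$$
Under (C), $g^k_j\to\ug_j$, and under (F), $w^k_j\to W_j(h)$.
Moreover, there is a trajectory whose headways have smallest period exactly $T$.
In particular, $h^k_j\to h$ for all $j$ and all $d^0$ if and only if neither (C) nor (F) holds.
\end{theorem}

\proof
Theorem~\ref{th-per} applies to $\mathbf f-h\mathbf 1$.
For the first two assertions, it thus suffices to study trajectories defined for all $k\in\mathbb Z$ with $d^k-kh\mathbf 1$ periodic.

If such a trajectory is stationary, then $\ug_j\leq g_j\leq G_j(h)$.
So (\ref{st1}) forces $g_j=\ug_j$ under (C), and $g_j=G_j(h)$ under (F), as required.
Assume from now on that it is not stationary.
The mean headway at each node is $h$, and therefore
$$H:=\max_{j,k}h^k_j>h .$$
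We recall that $\psi_j(g^k_j)\leq h^k_j\leq H$ at every event.

\textit{Step 1: the value $H$ is attained at every node.}
Suppose first that $\psi_j(g^k_j)=H$ at some event.
This cannot hold for all $k$, because the mean headway at $j$ is $h$.
So we may choose $k$ with
$$\psi_j(g^{k-1}_j)<\psi_j(g^k_j)=H=h^k_j .$$
Then $g^{k-1}_j<g^k_j$, and
$$w^k_j=\phi_j(g^k_j)\leq\phi_j(g^{k-1}_j)\leq w^{k-1}_j .$$
The identity $h^k_j=h^{k-b_j}_{j-1}+w^k_j-w^{k-1}_j$ now gives $h^{k-b_j}_{j-1}=H$.
Moreover, $H>\hcap$ implies $g^k_j>\ug_j$.
By (\ref{compl}) at the event $(j-1,k-b_j)$, we obtain $\psi_{j-1}(g^{k-b_j}_{j-1})=H$.
The property has passed from node $j$ to node $j-1$, so it reaches all nodes.

Suppose next that $\psi_j(g^k_j)<H$ at all events.
If $h^k_j=H$, then the second term of (\ref{dyn}) is the active one, and
$$d^k_j=d^{k-\bar b_{j+1}}_{j+1}+\us_{j+1},\qquad d^{k-1}_j\geq d^{k-1-\bar b_{j+1}}_{j+1}+\us_{j+1}.$$
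Subtracting gives $h^{k-\bar b_{j+1}}_{j+1}\geq H$.
So $H$ passes from node $j$ to node $j+1$, and again reaches all nodes.

It follows that $d^k_j-kh$ is constant in $k$ at no node.

\textit{Step 2: $h>\hcap$.}
At a bottleneck we would have $h^k_j\geq\psi_j(g^k_j)\geq\psi_j(\ug_j)=h$ for all $k$.
As the mean is $h$, all these headways would equal $h$, contrary to Step~1.

\textit{Step 3: the case $h=\hcon$.}
Adding the safety constraints once around the loop gives
$$d^k_j\geq d^{k-(n-m)}_j+S=d^{k-(n-m)}_j+(n-m)h .$$
By periodicity this is always an equality, and so is each safety constraint.
Hence $g^k_j=\ug_j$, and $n-m$ is a period.
The trajectory is not stationary, so $n-m\geq2$ and (C) holds.

\textit{Step 4: the case $h>\hcon$.}
Use the regime of case 3 in Theorem~\ref{th-h}, for which $\psi_j(g_j)=h$ and $g_j>\ug_j$.
Let $M$ and $M'$ be the largest and the smallest of the deviations $e^k_j$.

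Suppose that $M$ is attained at node $j$.
By Step~1, there is $k$ with $e^k_j=M>y:=e^{k-1}_j$.
Put $x=e^{k-b_j}_{j-1}$.
The second term of (\ref{dev}) is less than $M$, so $F_j(x,y)=M$.
Since $F_j(x,y)$ lies between $x$ and $y$, we get $x=M$, and then
$$\phi_j(g_j+M-y)=\phi_j(g_j).$$
Thus $M$ is attained at node $j-1$, and the monotone function $\phi_j$ is constant on a right neighborhood of $g_j$.
By induction this holds at all nodes.

Suppose that $M'$ is attained at node $j$, and choose $k$ with $e^k_j=M'<y:=e^{k-1}_j$.
With $x=e^{k-b_j}_{j-1}$, (\ref{dev}) gives $F_j(x,y)\leq M'$.
This forces $x=M'$ and $F_j(x,y)=M'$.
As above, every $\phi_j$ is constant on a left neighborhood of $g_j$.

So $\psi_j$ is strictly increasing near $g_j$, whence $g_j=G_j(h)$.
Equation (\ref{st1}) becomes $R+\sum_jW_j(h)=mh$.

\textit{Step 5: in this case, each train has a constant deviation.}
If $x<M$ and $y\leq M$, then for small $\epsilon>0$,
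$$F_j(x,y)\leq F_j(M-\epsilon,M)=M-\epsilon .$$
Hence $e^k_j=M$ implies $e^{k-b_j}_{j-1}=M$.
The deviations along a train form a periodic sequence, so one train has deviation $M$ at all its events.

Now let a train have constant deviation $c$.
By (\ref{dev}), two successive deviations $x,x'$ of its follower satisfy
$$x'=\max\{F_j(x,c),\ c-(g_{j+1}-\ug_{j+1})\}.$$
So $x'$ lies between $x$ and $c$.
The deviations of the follower form a monotone periodic sequence, which must be constant.
By induction this holds for all $m$ trains.
Therefore $w^k_j=h-g_j=W_j(h)$, and $m$ is a period.
The trajectory is not stationary, so $m\geq2$ and (F) holds.

\textit{Step 6: the period $T$ occurs.}
For $T=1$ take a stationary regime.
Under (F), take the regime $g_j=G_j(h)$.
For small deviations, (\ref{dev}) reduces to $e^k_j=e^{k-b_j}_{j-1}$.
Under (C), take $g_j=\ug_j$.
Then $F_j(0,0)<0$, and for small deviations (\ref{dev}) reduces to $e^k_j=e^{k-\bar b_{j+1}}_{j+1}$.

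In both cases these relations split the events into $T$ chains, and each chain meets each node in one residue class of $k$ modulo $T$.
Put $e=\epsilon$ on one chain and $e=0$ on the others, with $\epsilon>0$ small.
This solves (\ref{dev}), and $h^k_j=h+\epsilon$ on exactly one residue class.
\endproof

\subsection{Dwell and close-in times at each node}

\begin{theorem}\label{th-dwell}
Assume that for each $j$, the equation $\psi_j(g)=h$ has only one solution $g\geq\ug_j$.
Assume also that there is at most one bottleneck, numbered $n$ if it exists.
Put $u_j=G_j(h)-\ug_j$.
Then on every trajectory, the long-run mean close-in time at node $j$ is
\begin{equation}\label{fill}
g_j=\ug_j+\min\Big\{u_j,\Big((n-m)h-S-\sum_{1\leq i<j}u_i\Big)^+\Big\},
\end{equation}
and the long-run mean dwell time is $h-g_j$.
If neither (C) nor (F) holds, these are the limits of $g^k_j$ and $w^k_j$.
\end{theorem}

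\proof
By Theorem~\ref{th-conv}, the long-run means of the $g^k_j$ exist and solve (\ref{st1})--(\ref{st2}).
They are limits when $T=1$.
In any solution, $\ug_j\leq g_j\leq G_j(h)$.
If $g_j<G_j(h)$, then $\psi_j(g_j)<h$, so that $g_{j+1}=\ug_{j+1}$.
If in addition $j+1<n$, then $g_{j+1}<G_{j+1}(h)$, because $j+1$ is not a bottleneck.
So after the first index $p$ with $g_p<G_p(h)$, if there is one, we have $g_j=\ug_j$ for $p<j\leq n$.
Together with (\ref{st1}), this gives (\ref{fill}).
\endproof

The first assumption holds for (\ref{affine}) when all $\delta_j<1$.
In the capacity phase, (\ref{fill}) gives the length of the queue behind the bottleneck.

\subsection{Recovery time}

We say that a stationary regime has \textit{margin} $\sigma>0$ if each node $j$ is of one of two kinds.
\begin{itemize}
\item \textit{Free}: $\psi_j(g_j)=h$, $g_{j+1}\geq\ug_{j+1}+\sigma$, and $\phi_j$ is affine on $[g_j-\sigma,g_j+\sigma]$, with slope $-\theta_j\in(-1,0]$.
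\item \textit{Blocked}: $g_{j+1}=\ug_{j+1}$ and $\psi_j(g_j)\leq h-\sigma$.
\end{itemize}
With sums over the free nodes, let
$$\nu_j=\frac{\theta_j}{1-\theta_j},\quad \mu=m+\sum_j\nu_j,\quad V=\sum_j\nu_j(1+\nu_j).$$
We measure a perturbation by $\Delta^k=\osc(e^k)$.
By Theorem~\ref{th-ct}, $\Delta^k$ is nonincreasing and $|h^{k+1}_j-h|\leq\Delta^k$.

\begin{theorem}\label{th-rate}
Consider a stationary regime with margin $\sigma$, in one of the following cases.
\begin{itemize}
\item[(a)] All nodes are free and $V>0$. Put $\tau=\lfloor62\mu^3/V\rfloor$.
\item[(b)] For some $1\leq p<n$, the nodes $p,\dots,n-1$ are blocked and the others are free. Put $\tau=1+\max\{n-m,\lceil2\mu\rceil\}$.
\end{itemize}
Then every trajectory satisfies, for all $k\geq0$,
\begin{equation}\label{decay}
\Delta^{k+\tau}\leq\Delta^k-\tfrac12\min\{\Delta^k,\sigma\}.
\end{equation}
In case (a) with $m\geq4$, there is a trajectory with $\Delta^0\leq\sigma$ such that $\Delta^k>\Delta^0/2$ whenever
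$$0\leq k\leq\frac{\mu^3}{100V}-2\mu .$$
\end{theorem}

The proof is in the Appendix.
By (\ref{decay}), all the headways are within $2^{-i}\sigma$ of $h$ after $\tau(\lceil2\Delta^0/\sigma\rceil+i)$ departures from each node.

In case (a), if $m\geq4$ and $V\leq\mu^2/400$, the worst-case halving time of small perturbations lies between $\mu^3/(200V)$ and $62\mu^3/V$.
Since $V\leq\mu/(1-\max_j\theta_j)$, this covers all large fleets with gains bounded away from~$1$.
For weak gains the time is of order $m^3/\sum_j\theta_j$.
With a bottleneck as in (b), it is at most linear in $n$ and $\mu$.

For the law (\ref{affine}) with all $\delta_j<1$, the regime of the free flow phase has a margin unless some $g_j$ is at the corner of its law.
The same holds in the capacity phase if the bottleneck is unique and $\ug_p<g_p<G_p(h)$.
We claim no rate for regimes without a margin.

\section{Application to two control models}
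\label{sec-appl}

\subsection{The demand-dependent tuning}

The headway without feedback is~\cite{FNHL16}
$$\tilde h=\max\Big\{\frac{\sum_j\ut_j}{m},\ \max_j(\ut_j+\us_j),\ \hcon\Big\}.$$
The tuning of~\cite{FNHL16} sets $\bar w_j=\tilde h$.
It takes $\delta_j=1$ up to a threshold on the passenger arrival rate, and $\delta_j\in(0,1)$ beyond it.

\begin{theorem}\label{th-tuning}
In (\ref{affine}), let $\mathcal P\neq\emptyset$, $\bar w_j=\tilde h$ and $0<\delta_j\leq1$.
Then for every $0<m<n$, every trajectory converges to a stationary regime.
Its headway is given by Theorem~\ref{th-affine} and satisfies
$$\tilde h+\max_{j\in\mathcal P}(1-\delta_j)\ug_j\ \leq\ h\ \leq\ \tilde h\big/\min_{j\in\mathcal P}\delta_j .$$
\end{theorem}

\proof
The left-hand side equals $\hcap$, which proves the lower bound.
Since $\hcap\geq\tilde h\geq\hcon$, situation (C) is excluded.
A law with $\delta_j>0$ is locally constant only where it equals $\uw_j$.
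So (F) would give $h=\sum_j\ut_j/m\leq\tilde h\leq\hcap$, a contradiction.
Theorem~\ref{th-conv} gives the convergence.

Let $\delta=\min_j\delta_j$ and $y=\tilde h/\delta$.
As $\ug_j\leq\tilde h$, we have $\hcap\leq(2-\delta)\tilde h\leq y$.
Also $c_j\leq\kappa_jy$ for $j\in\mathcal P'$, and $\sum_j\ut_j\leq my$, so that $\hfree\leq y$.
Hence $h\leq y$.
\endproof

If the $\ug_j$ are positive, this tuning therefore loses frequency as soon as a single platform has $\delta_j<1$, whatever the number of trains.

\subsection{The headway harmonization model}

The dynamics (19) of~\cite{Sch18b} is (\ref{dyn}) with $\phi_j(g)=-\delta_jg$ and $0\leq\delta_j<1$, where $r_j$ now stands for the nominal travel time.
These laws are admissible, and $W_j(y)=-\kappa_jy$ with $\kappa_j=\delta_j/(1-\delta_j)$.
So (\ref{formula}) becomes
$$h=\max\Big\{\frac{R}{m+\sum_j\kappa_j},\ \max_j(1-\delta_j)\ug_j,\ \frac{S}{n-m}\Big\}.$$
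If some $\delta_j>0$, then (F) is impossible.
By Theorem~\ref{th-conv}, the headways then converge from every initial state if and only if (C) fails.
Under (C), the empty segments can circulate backward in an uneven pattern forever, although the gains are positive.

\subsection{Numerical results}

We evaluate Theorem~\ref{th-affine} on data close to the Paris example of~\cite{FNHL16}.
We take $n=78$, $R=1152$~s and $\us_j=30$~s.
There are $18$ platforms with $\uw_j=20$~s, and $\uw_j=0$ elsewhere.
The largest $\ug_j$ is $52$~s, and is attained at a platform.
With the tuning of Theorem~\ref{th-tuning} and a common gain $\delta$,
$$h=\max\Big\{\tilde h+52(1-\delta),\ \frac{1152(1-\delta)+18\tilde h}{m(1-\delta)+18\delta}\Big\}.$$
Table~\ref{tab} gives some values.
For $\delta<1$, the first row is in free flow and the other two are in the capacity phase.

\begin{table}[htbp]
\centering
\caption{Limit headway in seconds, computed from the formula.}
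\label{tab}
\begin{tabular}{|c||c|c|c|}
\hline
$m$ & $\delta=1$ & $\delta=0.8$ & $\delta=0.5$\\
\hline
14 & 108 & 126.4 & 157.5\\
21 & 72 & 82.4 & 98\\
52 & 90 & 100.4 & 116\\
\hline
\end{tabular}
\end{table}

\section{CONCLUSIONS}

For admissible laws on a loop, we have determined the limit headway and the exact conditions under which the trains become evenly spaced.
Among continuous nonnegative laws, the two monotonicity conditions on positive close-in times cannot be dropped.
Several questions remain.
Our recovery bounds need a margin, and so leave out ties such as several bottlenecks.
The laws are time-invariant, and passengers enter only through their parameters.
Finally, the proof of Theorem~\ref{th-conv} relies on the order of the nodes along one loop, and a line with a junction would need a further argument.

\appendices

\section{Proof of Theorem~\ref{th-rate}}

\textbf{Reduction to small perturbations.}
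It suffices to show that $\Delta^0\leq\sigma$ implies $\Delta^\tau\leq\Delta^0/2$.
Indeed, if $\Delta^0>\sigma$, let $z$ be the solution of (\ref{dev}) with $z^0=(\sigma/\Delta^0)e^0$.
By Theorem~\ref{th-ct},
$$\Delta^\tau\leq\osc(z^\tau)+\osc(e^0-z^0)\leq\sigma/2+\Delta^0-\sigma .$$
Time invariance then gives (\ref{decay}).

So let $\Delta=\Delta^0\leq\sigma$.
After adding a constant, all the $e^k_j$ lie in $I_0=[-\Delta/2,\Delta/2]$.
At a free node, the second term of (\ref{dev}) is at most $\Delta/2-\sigma\leq-\Delta/2$.
At a blocked node, the first term satisfies the same bound.
Hence, for $k\geq1$,
\begin{align}
e^k_j&=(1-\theta_j)e^{k-b_j}_{j-1}+\theta_je^{k-1}_j&&(j\text{ free}),\label{lin}\\
e^k_j&=e^{k-\bar b_{j+1}}_{j+1}&&(j\text{ blocked}).\label{linb}
\end{align}

\textbf{Control by one node.}
We read (\ref{lin}) as a random walk, in the spirit of~\cite{Dag09}.
From $(j,k)$, the walk moves to $(j,k-1)$ with probability $\theta_j$, and to $(j-1,k-b_j)$ otherwise.
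The deviation at the current event is a bounded martingale.
While crossing node $j$, the level $k$ drops by $b_j+\nu_j$ on average.

Suppose that the nodes $i+1,\dots,j$ are free, and that $e^k_i$ lies in an interval $I\subseteq I_0$ for $k_0\leq k\leq k_0+\ell$.
Start the walk at $(j,k_0+\ell)$, and stop it at node $i$ or at level $k_0$.
The mean drop needed to reach node $i$ is at most $\mu$.
By Markov's inequality, the walk stops away from node $i$ with probability at most $\mu/\ell$.
Therefore, if $\mu/\ell\leq\epsilon\leq1$,
\begin{equation}\label{walk}
e^{k_0+\ell}_j\in(1-\epsilon)I+\epsilon I_0 .
\end{equation}

\textbf{Upper bound in case (a).}
Multiplying (\ref{lin}) by $1+\nu_j$ gives $e^{k-b_j}_{j-1}=e^k_j+\nu_j(e^k_j-e^{k-1}_j)$.
It follows that
\begin{multline*}
(e^{k-b_j}_{j-1})^2+\nu_j(e^{k-1}_j)^2=(1+\nu_j)(e^k_j)^2\\+\nu_j(1+\nu_j)(e^k_j-e^{k-1}_j)^2 .
\end{multline*}
Let $E^k=\sum_j(b_{j+1}+\nu_j)(e^k_j)^2$.
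Summing over $j$, we obtain
\begin{equation}\label{energy}
E^{k-1}-E^k=\textstyle\sum_j\nu_j(1+\nu_j)(e^k_j-e^{k-1}_j)^2 .
\end{equation}
Moreover, $0\leq E^k\leq\mu\Delta^2/4$.

Put $\ell=\lceil4\mu\rceil$ and $Q=\lceil9\ell\mu/(4V)\rceil$.
Split the first $Q\ell$ steps into $Q$ windows of length $\ell$.
In one of them, say from $k_0$ to $k_0+\ell$, $E^k$ drops by at most $\mu\Delta^2/(4Q)$.
By (\ref{energy}), some node $i$ satisfies
$$\sum_{k=k_0+1}^{k_0+\ell}(e^k_i-e^{k-1}_i)^2\leq\frac{\mu\Delta^2}{4QV}\leq\frac{\Delta^2}{9\ell}.$$
By the Cauchy--Schwarz inequality, $e^k_i$ stays in an interval $I\subseteq I_0$ of length at most $\Delta/3$ during this window.
Then (\ref{walk}) with $\epsilon=1/4$ gives $\Delta^{k_0+\ell}\leq\Delta/4+\Delta/4$.
Since $\ell\leq5\mu$ and $V\leq\mu^2$, we have
$$k_0+\ell\leq Q\ell\leq5\mu\Big(\frac{45}4+1\Big)\frac{\mu^2}V\leq\frac{62\mu^3}V .$$

\textbf{Upper bound in case (b).}
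For $k\geq2$, (\ref{linb}) at node $n-1$ gives $e^{k-b_n}_{n-1}=e^{k-1}_n$.
By (\ref{lin}), $e^k_n=e^{k-1}_n$.
So $e^k_n$ equals a constant $c$ for $k\geq1$.
Iterating (\ref{linb}), the blocked nodes have deviation $c$ for $k\geq1+n-m$.
For the nodes $1,\dots,p-1$, apply (\ref{walk}) with $i=n$, $I=\{c\}$, $k_0=1$, $\ell=\tau-1$ and $\epsilon=1/2$.
All the $e^\tau_j$ then lie in $(c+I_0)/2$, which has length $\Delta/2$.

\textbf{Lower bound in case (a).}
We use a slowly varying test function, as is usual for mixing times on a cycle.
Define $\chi_j$, for $j\in\mathbb Z$, by $\chi_0=0$ and $\chi_j=\chi_{j-1}-b_j-\nu_j$.
Since $\chi_{j+n}=\chi_j-\mu$, the function
$$\omega^k_j=\cos\big(2\pi(k+\chi_j)/\mu\big)$$
is well defined on the loop.
For a function $x$ of the events, write
$$(Lx)^k_j=x^k_j-(1-\theta_j)x^{k-b_j}_{j-1}-\theta_jx^{k-1}_j .$$
One step of the walk changes $k+\chi_j$ by $-1$ with probability $\theta_j$, and by $\nu_j$ otherwise.
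This increment has mean $0$ and second moment $\nu_j$.
Taylor's formula gives $|(L\omega)^k_j|\leq2\pi^2\nu_j/\mu^2$.

Next define $\rho_j$ by $\min_j\rho_j=0$ and
$$\rho_j-\rho_{j-1}=\nu_j(1+\nu_j)-(V/\mu)(b_j+\nu_j).$$
The right-hand side is a difference of two nonnegative terms, each of which sums to $V$ over the loop.
So $\rho$ is well defined, and $0\leq\rho_j\leq V$.
The function $q^k_j=Vk/\mu+\rho_j$ satisfies $(Lq)^k_j=\nu_j$.

Let $z$ solve $Lz=0$ with $z^0=\omega^0$.
The two functions $\pm(z-\omega)-2\pi^2q/\mu^2$ are nonpositive at level $0$, and $L$ of each is nonpositive.
By induction in the order of updating, both remain nonpositive.
Thus
$$|z^k_j-\omega^k_j|\leq2\pi^2V(k+\mu)/\mu^3 .$$

Fix $0\leq k\leq\mu^3/(100V)-2\mu$.
At the levels $k'=k,\dots,k+\lfloor\mu\rfloor$, this error is at most $2\pi^2/100<0.2$.
Modulo $\mu$, one of the numbers $k'+\chi_1$ is within $1/2$ of $0$, and one is within $1/2$ of $\mu/2$.
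As $\mu\geq4$, the corresponding values of $\omega$ are at least $\cos(\pi/4)>0.7$ and at most $-0.7$.
So $z$ takes a value above $1/2$ and a value below $-1/2$ at levels $k'\geq k$.
These values lie between the extremes of $z^k$, whence $\osc(z^k)>1\geq\osc(z^0)/2$.

Finally, the trajectory with $e^0=\sigma z^0/2$ has $\Delta^0\leq\sigma$.
It therefore obeys (\ref{lin}) and equals $\sigma z/2$, which completes the proof.

\end{document}
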